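# When every learner must defy the gravity of learning curve: a characterisation of learning tasks

Claude

*Autonomous unpublished manuscript*

**Abstract** More data can make a nearest neighbour anomaly detector worse, whereas classification has consistent learners whose error never rises. This paper determines when a rise is unavoidable. In a broad class of supervised and unsupervised tasks, a consistent learner with non-increasing learning curves exists if and only if models can be compared on a validation sample. We give an explicit test on the loss and, for continuous losses, the exact factor by which the error must rise. We also prove that every consistent anomaly detector can be made to alternate, any number of times, between nearly perfect AUC and AUC below chance.

**Keywords** Learning curve · Anomaly detection · Monotone learning · Elicitability · AUC

## 1 Introduction

A learning curve records the expected error of an algorithm against the size of its training set. Ting et al. (2017) call an algorithm *gravity-defiant* if this curve rises. They give an analysis and experiments in support of this behaviour for nearest neighbour anomaly detectors. They then ask whether other detectors and other tasks behave in the same way, and whether the behaviour always prevails in sufficiently complex domains.

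For classification the rise can be avoided (Pestov 2022; Bousquet et al. 2022). One might therefore expect that a rising curve is always a repairable fault of the algorithm. We show that it is often a property of the task, shared by every consistent learner.

There are three main results.

1. **A dichotomy (Theorem 1).** Consider tasks in which the error is a pointwise loss integrated over the data space, and the best prediction is typically unique. Such a task has a consistent learner whose curves never rise if and only if two models can be compared on a validation sample. This holds if and only if differences of losses are affine in the local data distribution. For every other task, every consistent learner has a curve that rises infinitely often.
2. **The exact size of the rise (Theorem 2).** For continuous losses, the factor by which the error must grow is the best constant in a martingale inequality determined by the loss.
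3. **All anomaly detectors (Theorem 3).** A detector whose AUC never falls has an AUC that does not depend on the sample size. Every consistent detector can be made to swing repeatedly from nearly perfect to worse than chance, even when it knows the contamination rate. We determine the depth of the fall exactly.

Two consequences illustrate the dichotomy.

- A. For detecting low-density regions, excess mass is the only pointwise criterion under which more data can be made harmless.
- B. Some targets cannot be learned with non-increasing curves under *any* continuous loss. Examples are the conditional variance of a label and a treatment effect in observational data.

Section 2 reviews earlier work. Section 3 develops the theory, and Sect. 4 applies it to familiar tasks. Section 5 treats AUC. A discussion and concluding remarks follow, and all proofs are in the Appendix.

## 2 Learners that comply with or defy the gravity of learning curve

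Most known rising curves belong to particular algorithms, such as nearest neighbour rules (Devroye et al. 1996; Ting et al. 2017) and empirical risk minimisers (Loog et al. 2019). Loog and Viering (2022) give a survey.

Devroye et al. (1996) conjectured that no universally consistent classifier has non-increasing error for all distributions. Pestov (2022) refuted this. Bousquet et al. (2022) showed that every multiclass learner can be made monotone, and Mhammedi (2021) obtained high-probability monotonicity for bounded losses. These results concern losses that can be evaluated on an observed instance. The main new step here is the converse: that property is necessary, up to a term which does not depend on the model.

The closest impossibility result we know is that of Kelly and Mayo-Wilson (2010), who show that consistent causal discovery methods can be forced to reverse their conclusions repeatedly. We borrow their alternation between waiting for convergence and perturbing the distribution. Their perturbations are small in total variation, so they barely change a continuous error. Ours can be large but lie on a fine spatial scale, as in slow-rate constructions (Devroye 1982).

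Affine structure also governs when information has non-negative value in decision theory (Wakker 1988; Whitmeyer 2026). The last step of our Lemma 4 is a version of the characterisation of losses that elicit a mean (Savage 1971; Banerjee et al. 2005; Frongillo and Kash 2015). The learner in Lemma 5 uses a known update from learning automata (Lakshmivarahan and Thathachar 1973; Börgers et al. 2004), analysed as in Cesa-Bianchi et al. (2007).

## 3 Theoretical analysis

### 3.1 Preliminary

Let $\mathcal M=[0,1)^d$. A *box* $B$ is a product of half-open intervals, with volume $|B|>0$. A *step function* is constant on each box of a finite partition of $\mathcal M$. We write $\delta_s$ for the point mass at $s$, and $\nu(f)=\int f\,d\nu$.

An instance is a pair $(x,y)\in\mathcal M\times\{1,\dots,K\}$ with density $p_y(x)$. The vector $p(x)=(p_1(x),\dots,p_K(x))$ is the *state* at $x$. States lie in a compact convex set $S\subset[0,\infty)^K$ with more than one point. We assume that the relative interior $S^\circ$ contains a point $s^\circ$ whose coordinates sum to one. The possible distributions form the set

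$$\mathcal P=\Big\{p:\mathcal M\to S\ \text{Borel}\ :\ \sum_y\int p_y(x)\,dx=1\Big\},$$

which is complete under the $L^1$ distance.

Taking $K=1$ and $S=[0,M]$, with $M>1$, gives unsupervised learning with a bounded density. Taking $S$ inside the probability simplex gives supervised learning with uniform $x$, where the state is the conditional law of $y$.

### 3.2 Definitions of task and learning curve

A *task* consists of $S$, a compact metric space $A$ of predictions, and a Borel loss $\ell:A\times S\to[0,1]$ satisfying two conditions.

- **(T1)** For each $s$, the function $\ell(\cdot,s)$ is continuous and has minimum zero.
- **(T2)** Let $U$ be the set of $s\in S^\circ$ at which the minimiser is unique, and call that minimiser $\Gamma(s)$. Then $U$ is dense in $S$, and $\Gamma(U)$ is dense in $A$.

Condition (T2) excludes open sets of ties and redundant predictions. The set $A$ may be finite, and $\ell$ may be discontinuous in $s$. When we call $\ell$ continuous, we mean jointly continuous.

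A *model* is a Borel map $h:\mathcal M\to A$, with error

$$R(h,p)=\int\ell(h(x),p(x))\,dx .$$

A *learner* maps an i.i.d. sample $\mathcal D$ of size $\psi$ and an independent random seed to a model $h_{\mathcal D}$, jointly measurably. Its learning curve is

$$\mathcal E_\psi(p)=\mathbb E\,R(h_{\mathcal D},p).$$

The learner is

- *consistent* if $\mathcal E_\psi(p)\to0$ for every step density $p\in\mathcal P$;
- *universally consistent* if this holds for every $p\in\mathcal P$;
- *gravity-compliant* if $\mathcal E_{\psi+1}(p)\le\mathcal E_\psi(p)$ for all $\psi$ and $p$.

A task is *affine* if $\ell(a,\cdot)-\ell(b,\cdot)$ is affine on $S$ for all $a,b\in A$.

A task is *validatable* if, for any two models $h,h'$ and any $\eta>0$, some rule selects one of them from a sample of fixed size, with expected error at most $\min\{R(h,p),R(h',p)\}+\eta$ for every $p\in\mathcal P$. The rule may be randomised, and the sample size may depend on $h,h',\eta$.

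### 3.3 Modeling structure that the sample cannot yet resolve

A *splitting* of a step density $p$ is a step map $x\mapsto\nu_x$, where $\nu_x$ is a finitely supported law on $S$ with mean $p(x)$.

Fix a partition into boxes on which $p$ and $\nu$ are constant. Cut each box into $N$ equal slabs along the first axis. Cut each slab into sub-slabs with relative volumes $\nu_x(s)$, and assign them the corresponding states $s$. The result is a step density $p^N\in\mathcal P$, called a *refinement* of $p$. It gives each box the same mass as $p$ does.

**Lemma 1** *Fix the sample size and an integer $k\ge0$. For every bounded Borel function $G$, as $N\to\infty$,*

$$\mathbb E_{\mathcal D\sim p^N}\!\int_{\mathcal M^k}\! G\big(\mathcal D;\mathbf x;p^N(x_1),\dots,p^N(x_k)\big)\,d\mathbf x\;\longrightarrow\;\mathbb E_{\mathcal D\sim p}\!\int_{\mathcal M^k}\sum_{\mathbf s}G(\mathcal D;\mathbf x;\mathbf s)\prod_{i=1}^k\nu_{x_i}(s_i)\,d\mathbf x .$$

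Thus the learner behaves as it does under $p$, while it is judged against the finer states.

We use three scales. A *pattern* is a triple $(\sigma_0,\sigma_1,\sigma_2)$ of finitely valued random states such that $\sigma_0\in U$ is constant, $\sigma_1\in U$, and

$$\mathbb E\sigma_1=\sigma_0,\qquad \mathbb E[\sigma_2\mid\sigma_1]=\sigma_1 .$$

Its errors are $e_i=\mathbb E\,\ell(\Gamma(\sigma_i),\sigma_2)$ for $i=0,1$. The *defiance constant* of the task is

$$\kappa^*=\inf\{\kappa\ge1:\ e_1\le\kappa e_0\text{ for every pattern}\},$$

with $\inf\emptyset=\infty$. It depends only on $S$, $A$ and $\ell$.

### 3.4 Characterisation of gravity-compliant tasks

Every consistent learner can be made to reproduce the errors of every pattern.

**Lemma 2** *Fix a consistent learner and a pattern. Let $p$ be a step density equal to $\sigma_0$ on a box $B$. For all $\eta>0$ and $\psi_0$, there are sizes $\psi'>\psi\ge\psi_0$ and a step density $\tilde p$, equal to $p$ outside $B$, such that*

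$$\mathcal E_\psi(\tilde p)<|B|e_0+\eta,\qquad \mathcal E_{\psi'}(\tilde p)>|B|e_1-\eta .$$

**Lemma 3** *Fix a consistent learner and $1\le\kappa<\kappa^*$. Let $\mathcal G$ be the set of $p$ for which there are pairs $\psi<\psi'$, with $\psi$ arbitrarily large, such that $\mathcal E_{\psi'}(p)>\kappa\,\mathcal E_\psi(p)$. Then $\mathcal G$ is dense in $\mathcal P$. If $\ell$ is continuous, $\mathcal G$ is a dense $G_\delta$ set.*

The central step is the following rigidity statement, which needs no smoothness.

**Lemma 4** *$\kappa^*=1$ if and only if the task is affine.*

**Lemma 5** *Every affine task has a universally consistent, gravity-compliant learner.*

**Theorem 1** *For every task, the following are equivalent.*

1. *Some universally consistent learner is gravity-compliant.*
2. *Some consistent learner has, for each $p\in\mathcal P$, a learning curve that is eventually non-increasing.*
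3. *The task is validatable.*
4. *The task is affine.*

*If these fail and $\ell$ is continuous, then each consistent learner has a curve that rises infinitely often for every $p$ in a dense $G_\delta$ subset of $\mathcal P$.*

In plain language, more data can be made harmless exactly when held-out data can tell which of two models is better. For the other continuous losses, infinitely many rises are typical in the sense of Baire category.

### 3.5 The size of the gravity-defiant behaviour

For a learner and $\kappa\ge1$, define

$$\Delta(\kappa)=\limsup_{\psi\to\infty}\ \sup_{\psi'>\psi}\ \sup_{p\in\mathcal P}\ \big(\mathcal E_{\psi'}(p)-\kappa\,\mathcal E_\psi(p)\big).$$

**Theorem 2**

*(a) If $1\le\kappa<\kappa^*$, there is $c>0$, depending only on the task and $\kappa$, such that every consistent learner has $\Delta(\kappa)\ge c$.*

*(b) If $\ell$ is continuous and $\kappa^*<\infty$, some universally consistent learner has $\Delta(\kappa^*)\le0$.*

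So $\kappa^*$ is the smallest factor to which a consistent learner can limit the growth of its error, up to a uniformly vanishing remainder.

## 4 Analysis of familiar tasks

We rescale bounded losses to $[0,1]$ where needed.

**(a) Detecting low-density regions.** Let $S=[0,M]$ and $0<\tau<M$. A point should be flagged if and only if $p(x)\le\tau$. A wrong decision in state $s$ costs $\varphi(s)$, where $\varphi:S\to[0,1]$ is Borel and positive on $(0,M)\setminus\{\tau\}$.

**Corollary 1** *A consistent gravity-compliant learner exists if and only if $\varphi(s)=c|s-\tau|$ for some $c>0$. If the error is the volume or the probability of the misjudged set, then $\kappa^*=\infty$.*

The cost $|s-\tau|$ gives the excess mass criterion (Polonik 1995; Steinwart et al. 2005).

**(b) Estimating a density or a class probability.** Let $A=S$, and let $\ell$ be continuous and vanish exactly when $a=s$.

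**Corollary 2** *A consistent gravity-compliant learner exists if and only if $\ell$ is a Bregman divergence. That is, $\ell(a,s)=\Phi(s)-T_a(s)$, where $\Phi$ is convex and $T_a$ is an affine minorant of $\Phi$ touching it at $a$. For a binary class probability and $\ell=|a-s|^r$ with $1<r<\infty$,*

$$\kappa^*=\max_{0\le t\le1}\big(t^{r-1}+(1-t)^{r-1}\big)\Big(t^{\frac1{r-1}}+(1-t)^{\frac1{r-1}}\Big)^{r-1}.\tag{1}$$

**(c) Estimating a property of the conditional distribution.** Let $S$ lie in the probability simplex, and let $T:S\to A$ be continuous and onto. A *loss for $T$* is a continuous loss that vanishes exactly when $a=T(s)$. We call $T$ *elicitable* if, for some continuous score $c$, the value $T(s)$ is always the unique minimiser of $\sum_ys_y\,c(a,y)$ (see Gneiting 2011).

**Corollary 3** *Some loss for $T$ admits a consistent gravity-compliant learner if and only if $T$ is elicitable. In particular, no loss does if $T$ has a non-convex level set.*

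The variance and the entropy of a binary label each take equal values at class probabilities $1/4$ and $3/4$, and a different value at $1/2$. Corollary 3 therefore rules out both.

For treatment effects, let $y$ record a binary treatment and a binary outcome, with treatment probability in $[1/4,3/4]$. Let $T$ be the difference between the two conditional success probabilities. Consider two states with zero effect. The first has treatment probability $0.6$ and success probability $0.8$; the second has $0.4$ and $0.2$. Their midpoint has effect $0.56-0.44\ne0$, so Corollary 3 applies again. If the treatment probability is fixed at $1/2$, then $T$ is linear and squared loss gives an affine task.

**Table 1** Existence of a consistent gravity-compliant learner

| Target | Loss | Exists? |
|---|---|---|
| Class label | excess zero–one | yes (previously known) |
| Low-density region | excess mass | yes |
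| Low-density region | probability of a wrong decision | no, $\kappa^*=\infty$ |
| Density | squared | yes |
| Density | squared Hellinger | no |
| Class probability | fourth power | no, $\kappa^*=1+2/\sqrt3$ |
| Conditional variance or entropy | any continuous loss | no |
| Treatment effect, observational data | any continuous loss | no |
| Treatment effect, randomised trial | squared | yes |

Both supervised and unsupervised tasks occur on each side of the dichotomy.

## 5 Does the theoretical result apply to the AUC of anomaly detectors?

AUC compares pairs of points, so Theorem 1 does not cover it. Lemma 1 nevertheless gives a sharp answer.

Fix a contamination rate $\varepsilon=1/J$, for an integer $J\ge2$, and a density ratio $\Lambda>1$. A *problem* is a step density on $\mathcal M$ such that, for some $\rho>0$,

- it equals $\rho$ on a set of anomalies $\mathcal X_A$ of mass $\varepsilon$;
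- it equals $\Lambda\rho$ on a set of normal instances $\mathcal X_N$;
- it is zero elsewhere.

Up to boundaries, these problems satisfy the geometric and density assumptions of Ting et al. (2017). The classes do not overlap, and the unlabelled distribution determines the labels.

A *detector* computes a measurable, possibly randomised score $q(x;\mathcal D)$ from an unlabelled sample. It may know $\varepsilon$ and $\Lambda$. Let $\mathrm{AUC}_\psi(p)$ be the probability that a fresh anomaly scores above a fresh normal instance, with ties counted as one half. The detector is *consistent* if $\mathrm{AUC}_\psi(p)\to1$ for every problem.

**Theorem 3**

*(a) For every detector, problem $p$, size $\psi_0$ and $\eta>0$, there is a problem $\tilde p$ such that*

$$\Big|\mathrm{AUC}_\psi(\tilde p)-\frac12+\frac{\mathrm{AUC}_\psi(p)-1/2}{J-1}\Big|<\eta\qquad\text{for all }\psi\le\psi_0 .$$

*Hence, if the AUC never decreases on any problem, it is constant in $\psi$ on every problem.*

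*(b) For every consistent detector, integer $L$ and $\eta>0$, there are a problem $p$ and sizes $\psi_1<\psi_1'<\dots<\psi_L<\psi_L'$ such that, for all $i$,*

$$\mathrm{AUC}_{\psi_i}(p)\ge1-\eta,\qquad \mathrm{AUC}_{\psi_i'}(p)\le\frac12-\frac1{2(J-1)}+\eta .$$

*(c) Some consistent detector has $\mathrm{AUC}_\psi(p)\ge\frac12-\frac1{2(J-1)}$ for all $\psi$ and all problems.*

**Section summary** Part (a) is a no-free-lunch statement in the spirit of Wolpert (1996). It applies to iForest, LOF and every other detector: one that ever gains from more data must sometimes lose from it. Part (b) shows that consistency forces the whole gain to be lost repeatedly on a single problem. Part (c) shows that the depth of this fall is exact.

## 6 Discussion

### 6.1 Intuition of why more data must hurt

At a given sample size, a learner sees local averages of the state. Consistency obliges it to act eventually on each finer average as if that average were the truth. In an affine task, the average determines which prediction is better, whatever lies beneath it. In any other task, still finer structure can favour the earlier prediction.

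This mechanism differs from those identified by Ting et al. (2017), which involve contamination of the sample and shrinking nearest neighbour distances.

### 6.2 Limitations and future work

The negative results use structure at arbitrarily fine scales. They give no bound on the sample sizes at which rises occur, and they do not cover classes with a known smoothness bound. They do pass to every larger family of distributions, since a learner consistent on that family is consistent on ours.

The learner of Lemma 5 is randomised, and we make no claim that it is efficient. We leave open the classification of tasks with open sets of ties, and of general ranking and clustering losses.

## 7 Concluding remarks

Gravity-defiant behaviour is shared by all anomaly detectors that benefit from data. Among the pointwise tasks studied here, it can be removed exactly when validation is possible. For other continuous losses, the loss alone determines how large a rise every consistent learner must accept.

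## Appendix: Proofs

### Proof of Lemma 1

The splitting has finitely many atoms $s$. For each of them, $\mathbf 1\{p^N(x)=s\}$ converges to $\nu_x(s)$ weak-$*$ in $L^\infty(\mathcal M)$. Against uniformly continuous test functions this follows from the construction, and such functions are dense in $L^1$. Therefore $p^N_y=\sum_ss_y\mathbf 1\{p^N=s\}$ converges weak-$*$ to $p_y$.

A product of bounded weak-$*$ convergent sequences in distinct variables also converges weak-$*$. Indeed, integrals against product test functions factorise, and their linear span is dense in $L^1$.

The left side of the lemma is a finite sum, over sample labels and atoms, of integrals of fixed bounded functions against such products. Taking the limit gives the right side. □

When applying Lemma 1, we average over the learner's seed inside $G$.

### Proof of Lemma 2

For a step density $f$ with splitting $\nu$, put

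$$\mathcal E_\psi[f,\nu]=\mathbb E_{\mathcal D\sim f}\int\nu_x\big(\ell(h_{\mathcal D}(x),\cdot)\big)\,dx .$$

Let $u\in U$, $s\in S$ and $\gamma>0$. The set of $a$ with $|\ell(a,s)-\ell(\Gamma(u),s)|\ge\gamma$ is compact and omits $\Gamma(u)$. Hence $\ell(\cdot,u)$ is bounded away from zero on it. For some finite $C$ and all $a$, it follows that

$$|\ell(a,s)-\ell(\Gamma(u),s)|\le\gamma+C\ell(a,u).$$

Suppose that $f$ takes values in $U$ on $B$, and that $\nu_x=\delta_{f(x)}$ outside $B$. Only finitely many pairs $(u,s)$ occur, so consistency gives

$$\lim_{\psi\to\infty}\mathcal E_\psi[f,\nu]=\int_B\nu_x\big(\ell(\Gamma(f(x)),\cdot)\big)\,dx .\tag{2}$$

All splittings below are trivial outside $B$.

First, let $\nu^0$ be the splitting of $p$ given on $B$ by the law of $\sigma_2$. By (2), choose $\psi\ge\psi_0$ with $\mathcal E_\psi[p,\nu^0]<|B|e_0+\eta$.

Second, refine $p$ on $B$ using the law of $\sigma_1$, obtaining $p^N$. For $x\in B$, let $\nu^N_x$ be the law of $\sigma_2$ given $\sigma_1=p^N(x)$. This is a splitting of $p^N$. Lemma 1 and the tower property give $\mathcal E_\psi[p^N,\nu^N]\to\mathcal E_\psi[p,\nu^0]$. Fix $N$ with

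$$\mathcal E_\psi[p^N,\nu^N]<|B|e_0+\eta .$$

By (2), choose $\psi'>\psi$ with

$$\mathcal E_{\psi'}[p^N,\nu^N]>|B|e_1-\eta .$$

Third, refine $p^N$ using $\nu^N$. By Lemma 1, the learning curves of these refinements at $\psi$ and $\psi'$ converge to the left sides of the last two displays. A sufficiently fine refinement is the required $\tilde p$. □

### Proof of Lemma 3

Choose a pattern with $e_1>\kappa e_0$.

Step densities equal to $\sigma_0$ on some box are dense in $\mathcal P$. To see this, average a given density over a fine grid and mix it slightly with $s^\circ$, so that its values lie in $S^\circ$. Write its value on one box as $\theta\sigma_0+(1-\theta)s$, with $s\in S$ and $\theta>0$ small. Splitting that box accordingly changes the density by $O(\theta)$ in $L^1$.

Start from such a density, equal to $\sigma_0$ on $B$. Apply Lemma 2 successively to disjoint boxes $B_1,B_2,\ldots\subset B$, always leaving an unused box. With $\eta$ small enough at stage $k$, we obtain sizes $k\le\psi_k<\psi_k'$ at which the current density satisfies

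$$\mathcal E_{\psi_k'}>\kappa\,\mathcal E_{\psi_k}.\tag{3}$$

Let $M=\max_{s\in S}\sum_ys_y$. If $f,f'\in\mathcal P$ differ on a set of volume $\beta$, their total variation distance is at most $M\beta$. Thus

$$|\mathcal E_\psi(f)-\mathcal E_\psi(f')|\le(1+\psi M)\beta .$$

After stage $k$, restrict the total volume of all later boxes so that (3) is preserved. The densities converge pointwise and boundedly to some $p\in\mathcal P$ that satisfies (3) for every $k$. Since $\sum_k|B_k|$ can be arbitrarily small, $\mathcal G$ is dense.

If $\ell$ is continuous, then $R(h,\cdot)$ is continuous on $\mathcal P$, uniformly in $h$. The law of a sample of fixed size is continuous in total variation. Hence each $\mathcal E_\psi$ is continuous, and

$$\mathcal G=\bigcap_k\ \bigcup_{\psi'>\psi\ge k}\{\mathcal E_{\psi'}>\kappa\,\mathcal E_\psi\}$$

is a $G_\delta$ set. □

### Proof of Lemma 4

Write $\ell_u=\ell(\Gamma(u),\cdot)$ for $u\in U$. If the task is affine, conditioning on $\sigma_1$ gives

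$$e_0-e_1=\mathbb E\big[\ell_{\sigma_0}(\sigma_1)-\ell_{\sigma_1}(\sigma_1)\big]\ge0,$$

so $\kappa^*=1$.

Conversely, suppose $\kappa^*=1$. Let $\Pi(v)$ be the set of finitely supported laws on $S$ with mean $v$.

*Step 1: an affine correction makes the loss elicit the mean.* Fix $u\in U$. For $v\in U$ put

$$g(v)=\inf_{\nu\in\Pi(v)}\nu(\ell_u-\ell_v)\in[-1,1].$$

Since $e_1\le e_0$ for every pattern, $\mu(g)\ge0$ for every $\mu\in\Pi(u)$ supported on $U$.

As $U\subset S^\circ$ is dense, its convex hull is $S^\circ$. The function

$$\check g(s)=\inf\{\mu(g):\mu\in\Pi(s)\text{ supported on }U\}$$

is therefore finite and convex on $S^\circ$. It satisfies $\check g\le g$ on $U$ and $\check g(u)\ge0$. A subgradient at $u$ yields an affine function $\lambda_u$ with $\lambda_u(u)=0$ and $\lambda_u\le g$ on $U$.

Put $f_u=\ell_u-\lambda_u$. For $u,v\in U$ and $\nu\in\Pi(v)$, we have $\nu(f_u-f_v)=\nu(\ell_u-\ell_v)-\lambda_u(v)\ge0$. That is,

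$$\nu(f_v)\le\nu(f_u)\qquad\text{for all }\nu\in\Pi(v).\tag{4}$$

*Step 2: extension to all interior states.* For $v\in S^\circ\setminus U$, take $v_k\in U$ converging to $v$. Each $\lambda_{v_k}$ is at most one on $U$, hence on $S$, and vanishes at $v_k$. The $v_k$ stay away from the relative boundary, so these affine functions are uniformly bounded on $S$.

Pass to a subsequence along which $\lambda_{v_k}$ and $\Gamma(v_k)$ converge. By (T1), $f_{v_k}$ converges pointwise and boundedly. Call the limit $f_v$.

Given $\nu\in\Pi(v)$, put $\theta_k=\|v_k-v\|^{1/2}$ and $w_k=v+(v_k-v)/\theta_k$. For large $k$, we have $w_k\in S$ and

$$(1-\theta_k)\nu+\theta_k\delta_{w_k}\in\Pi(v_k).$$

Applying (4) to these laws and taking the limit proves (4) for $v\in S^\circ$ and $u\in U$. A pointwise limit in $u$ then proves it for all $u,v\in S^\circ$.

*Step 3: differences are affine.* Fix $u,v\in U$, $m\in S$ and $\nu\in\Pi(m)$. For small $\theta>0$ there are $w_0,w_1\in S$ with

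$$u=\theta m+(1-\theta)w_0,\qquad v=\theta m+(1-\theta)w_1 .$$

For $t\in[0,1]$, put $\mu_t=(1-\theta)\big((1-t)\delta_{w_0}+t\delta_{w_1}\big)$ and $F_t=f_{(1-t)u+tv}$. Both $\mu_t+\theta\nu$ and $\mu_t+\theta\delta_m$ have mean $(1-t)u+tv$. Define

$$G(t)=(\mu_t+\theta\nu)(F_t),\qquad \tilde G(t)=(\mu_t+\theta\delta_m)(F_t),\qquad b(t)=(1-\theta)\big(F_t(w_1)-F_t(w_0)\big).$$

For $t<t'$, applying (4) at both $t$ and $t'$ gives

$$(t'-t)\,b(t')\le G(t')-G(t)\le(t'-t)\,b(t).$$

The same bounds hold for $\tilde G$. The increment of $G-\tilde G$ thus has absolute value at most $(t'-t)(b(t)-b(t'))$. Summing over $N$ equal intervals gives

$$\big|(G-\tilde G)(1)-(G-\tilde G)(0)\big|\le\frac{b(0)-b(1)}N .$$

Letting $N\to\infty$ yields $\nu(f_u-f_v)=(f_u-f_v)(m)$. Since $m$ and $\nu$ were arbitrary, $f_u-f_v$ is affine on $S$, and so is $\ell_u-\ell_v$. Finally, (T1) and the density of $\Gamma(U)$ extend this to all pairs of predictions. □

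### Proof of Lemma 5

Fix $a_0\in A$ and write

$$\ell(a,s)-\ell(a_0,s)=c_0(a)+\sum_yc_y(a)s_y=:L(a,s).\tag{5}$$

Choose the coefficients as linear functions of the values at an affine basis of $S$. They are then continuous in $a$. Since $\ell(a,s)=L(a,s)-\min_bL(b,s)$, the loss is continuous.

Put $c(h;x,y)=\int c_0(h(x'))\,dx'+c_y(h(x))$. This is bounded in absolute value by some $C>0$, and

$$\mathbb E_{Z\sim p}\,c(h;Z)=R(h,p)-R(a_0,p).\tag{6}$$

Enumerate as $g_1,g_2,\dots$ the models that are constant on the cells of some dyadic grid, with values in a fixed countable dense subset of $A$. Write $r(j)=R(g_j,p)$. Approximating $p$ by its grid averages and using continuity shows that $\inf_jr(j)=0$.

Start with weights $\pi_0(j)=2^{-j}$. On receiving the $t$-th instance $Z_t$, put $z_t(j)=c(g_j;Z_t)/(2C)$ and $\gamma_t=1/(2\sqrt t)$, and update

$$\pi_t(j)=\pi_{t-1}(j)\Big(1+\gamma_t\big(\langle\pi_{t-1},z_t\rangle-z_t(j)\big)\Big).$$

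The weights remain positive and sum to one. The learner outputs $g_j$ with probability $\pi_\psi(j)$. By (6),

$$\mathbb E\big[\langle\pi_t,r\rangle\mid Z_1,\dots,Z_{t-1}\big]=\langle\pi_{t-1},r\rangle-\frac{\gamma_t}{2C}\operatorname{Var}_{\pi_{t-1}}(r).$$

Hence the learner is gravity-compliant.

Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$0\ge\mathbb E\log\pi_\psi(j)\ge-j\log2+\sum_{t\le\psi}\frac{\gamma_t}{2C}\big(\mathcal E_{t-1}(p)-r(j)\big)-\sum_{t\le\psi}\gamma_t^2 .$$

Since $\mathcal E_{t-1}(p)\ge\mathcal E_\psi(p)$, this gives

$$\mathcal E_\psi(p)\le r(j)+2C\,\frac{j\log2+\sum_{t\le\psi}\gamma_t^2}{\sum_{t\le\psi}\gamma_t}.$$

Let $\psi\to\infty$ and take the infimum over $j$. □

### Proof of Theorem 1

Lemma 5 shows that 4 implies 1, and 1 clearly implies 2. If 4 fails, then $\kappa^*>1$ by Lemma 4. Lemma 3 with $\kappa=1$ then shows that 2 fails, and also proves the last assertion.

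Under 4, Eq. (6) expresses $R(h,p)-R(h',p)$ as the mean of a bounded observable variable. Select a model by the sign of its empirical mean. The excess error is at most the absolute estimation error, whose expectation is at most $2C/\sqrt\psi$. This proves 3.

Suppose that 4 fails. Then there are $a,b\in A$, $m\in S$ and $\nu\in\Pi(m)$ such that $D=\ell(a,\cdot)-\ell(b,\cdot)$ satisfies $\nu(D)>D(m)$. Write $s^\circ=\theta m+(1-\theta)w$ with $w\in S$ and $\theta\in(0,1)$. The laws

$$\mu=\theta\nu+(1-\theta)\delta_w,\qquad\mu'=\theta\delta_m+(1-\theta)\delta_w$$

have mean $s^\circ$, and $\gamma=\mu(D)-\mu'(D)$ is positive.

Let $h$ equal $a$ on one half of $\mathcal M$ and $b$ on the other, and let $h'$ be the reverse. Refine the constant density $s^\circ$ using $\mu$ on the first half and $\mu'$ on the second. Then $R(h,p^N)-R(h',p^N)=\gamma/2$. Exchanging $\mu$ and $\mu'$ gives $-\gamma/2$.

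By Lemma 1, any fixed selection rule chooses $h$ with the same limiting probability along the two sequences. Along one of them, its limiting excess error is at least $\gamma/4$. So 3 fails. □

### Proof of Theorem 2

(a) Fix a pattern with $e_1>\kappa e_0$ and a step density equal to $\sigma_0$ on a box $B$, as in the proof of Lemma 3. Lemma 2 gives the claim with $c=|B|(e_1-\kappa e_0)$.

(b) *The learner.* Choose $\rho>0$ such that the closed ball of radius $3\rho$ about $s^\circ$, in the affine hull of $S$, lies in $S^\circ$. For $k\ge1$, put $\beta_k=2^{-k}$ and let $p^{(k)}$ be the average of $p$ over dyadic cubes of side $2^{-k}$. Let $U_k\subset U$ be a finite $(\rho\beta_k/3)$-net of $S$.

By Hoeffding's inequality there are sizes $n_1<n_2<\cdots$, independent of $p$, with the following property. With probability at least $1-\beta_k$, the histogram $\hat p^{(k)}$ of the first $n_k$ instances is everywhere within $\rho\beta_k/3$ of $p^{(k)}$. Call this event $\Omega_k$.

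Let $u_k(x)$ be a point of $U_k$ nearest to $(1-\beta_k)\hat p^{(k)}(x)+\beta_ks^\circ$, with a fixed rule for ties. For $n_k\le\psi<n_{k+1}$, output $h_k=\Gamma(u_k)$. Before $n_1$, output any fixed model.

On $\Omega_k$, the triangle inequality gives

$$u_k=(1-\beta_k)p^{(k)}+\beta_kv_k,\qquad v_k(x)\in S,\quad\|v_k(x)-s^\circ\|\le\rho .\tag{7}$$

Thus $u_k\to p$ in expected $L^1$ distance. Since $\ell(\Gamma(u),u)=0$ and $\ell$ is uniformly continuous, the learner is universally consistent.

*Comparing two stages.* Fix $k<j<i$, a sample in $\Omega_k\cap\Omega_j$, and a cube $Q$ of side $2^{-k}$. Define $\theta$ by $(1-\theta)(1-\beta_j)=1-\beta_k$. Then $\theta\ge\beta_k-\beta_j\ge\beta_j$.

Let $\bar u$ and $\bar v$ be the averages of $u_j$ and $v_j$ on $Q$. By (7), on $Q$,

$$u_k=(1-\theta)\bar u+\theta w,\qquad w=v_k+\frac{(1-\theta)\beta_j}{\theta}(v_k-\bar v).$$

Here $\|w-s^\circ\|\le3\rho$. So $w\in S^\circ$, and $w$ is the mean of a finitely supported law $\mu$ on $U$.

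Construct a pattern with $\sigma_0=u_k$ as follows.

- With probability $\theta$, draw $\sigma_1$ from $\mu$ and set $\sigma_2=\sigma_1$.
- Otherwise, draw $x$ uniformly from $Q$ and set $\sigma_1=u_j(x)$. Then set $\sigma_2=p^{(i)}(x)$ with probability $1-\beta_j$, and $\sigma_2=v_j(x)$ with probability $\beta_j$.

The preceding display gives $\mathbb E\sigma_1=\sigma_0$. Conditioning on the branch and on the level-$j$ cube of $x$, Eq. (7) gives $\mathbb E[\sigma_2\mid\sigma_1]=\sigma_1$.

The choice $\sigma_2=p^{(i)}(x)$ is made with total probability $1-\beta_k$. Applying $e_1\le\kappa^*e_0$ and averaging over $Q$ gives

$$(1-\beta_k)R(h_j,p^{(i)})\le\kappa^*\big((1-\beta_k)R(h_k,p^{(i)})+\beta_k\big).$$

Letting $i\to\infty$ yields $R(h_j,p)\le\kappa^*R(h_k,p)+2\kappa^*\beta_k$. The excluded samples have probability at most $2\beta_k$. Hence, for all $p$ and all $j>k$,

$$\mathbb E R(h_j,p)\le\kappa^*\,\mathbb E R(h_k,p)+4\kappa^*\beta_k .$$

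The learning curve is constant within each stage, so $\Delta(\kappa^*)\le0$. □

### Proofs of Corollaries 1–3

In each case (T1) and (T2) hold, so Theorem 1 applies.

*Corollary 1.* The loss of flagging minus the loss of not flagging is $-\varphi(s)$ for $s\le\tau$ and $\varphi(s)$ for $s>\tau$. It changes sign at $\tau$, so it is affine exactly when it equals $c(s-\tau)$ with $c>0$.

Now let $\varphi(s)=1$ or $\varphi(s)=s/M$. Fix $\tau<\sigma_0<v<M$, and let $\sigma_1$ take the values $\tau-t$ and $v$. Given $\sigma_1=v$, set $\sigma_2=v$. Given $\sigma_1=\tau-t$, let $\sigma_2$ take the values $0$ and $\tau+t$. The martingale conditions determine the probabilities. As $t\downarrow0$, we have $e_0\to0$, while $e_1$ has a positive limit.

*Corollary 2.* If the task is affine, put $\Phi=\ell(a_0,\cdot)$ and $T_a=\Phi-\ell(a,\cdot)$. Each $T_a$ is an affine minorant touching $\Phi$ at $a$, so $\Phi=\sup_aT_a$ is convex. The converse is immediate.

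For the second claim we use the following known result (Franchetti 1990; Shargorodsky and Sharia 2020, Sect. 1 and Theorem 2.1). If $C$ is the right side of (1), then

$$\mathbb E\big|W-\mathbb E[W\mid\mathcal F]\big|^r\le C\,\mathbb E|W|^r$$

for every $W\in L^r$ and every $\sigma$-field $\mathcal F$. Equality holds for some two-valued $W$ with $\mathcal F$ trivial.

Taking $W=\sigma_2-\sigma_0$ and conditioning on $\sigma_1$ gives $\kappa^*\le C$. For the reverse inequality, take the extremal $W$, an independent fair sign $\zeta$ and a small $t>0$. The pattern $(\tfrac12,\ \tfrac12+t\zeta\,\mathbb EW,\ \tfrac12+t\zeta W)$ has $e_1=Ce_0>0$.

*Corollary 3.* If a loss for $T$ gives an affine task, then by (5) the score $c_0(a)+c_y(a)$ elicits $T$. Conversely, an eliciting expected score minus its minimum is, after rescaling, a loss for $T$ that gives an affine task. Finally, a prediction that uniquely minimises an expected score at two states does so at every mixture of them. So the level sets of an elicitable $T$ are convex. □

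### Proof of Theorem 3

Let $H(\mathcal D;x,x')$ be the average over the seed of $\frac12\operatorname{sign}\big(q(x;\mathcal D)-q(x';\mathcal D)\big)$. For a step density $p$ and a step function $\omega$, define

$$V_\psi(p,\omega)=\frac1{\varepsilon(1-\varepsilon)}\,\mathbb E_{\mathcal D\sim p}\iint H(\mathcal D;x,x')\,\omega(x)p(x)p(x')\,dx\,dx' .$$

This is linear in $\omega$. Since $H$ is antisymmetric,

$$V_\psi(p,1)=0,\qquad\text{and}\qquad\mathrm{AUC}_\psi(p)=\tfrac12+V_\psi(p,\mathbf 1_{\mathcal X_A})\ \text{ if $p$ is a problem.}\tag{8}$$

Suppose $0\le\omega\le1$ and $\int\omega p=\varepsilon$. Put $\rho=\max p$. Consider the splitting that gives weight $\omega p/\rho$ to the state $\rho$, weight $(1-\omega)p/(\Lambda\rho)$ to the state $\Lambda\rho$, and the remaining weight to $0$. Every resulting refinement $p^N$ is a problem.

Apply Lemma 1 with $G=H\,\mathbf 1\{s_1=\rho\}s_1s_2$ and with $G=H\,\omega'(x_1)s_1s_2$, where $\omega'$ is any fixed step function. This gives

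$$\mathrm{AUC}_\psi(p^N)\to\tfrac12+V_\psi(p,\omega),\qquad V_\psi(p^N,\omega')\to V_\psi(p,\omega').\tag{9}$$

(a) Take $\omega=(1-\mathbf 1_{\mathcal X_A})/(J-1)$, which satisfies $\int\omega p=\varepsilon$. By (8),

$$V_\psi(p,\omega)=-\frac{\mathrm{AUC}_\psi(p)-1/2}{J-1}.$$

The bound follows from (9). For small $\eta$, a strict increase between two sizes on $p$ becomes a strict decrease on $\tilde p$.

(b) Partition $\mathcal M$ into equal slabs $B_1,\dots,B_J$, and put $\omega_j=\mathbf 1_{B_j}$. Let $j(t)$, for $t\ge1$, run cyclically through $1,\dots,J$. Set $\gamma=\eta/2$, $p^{(0)}=1$ and $n_0=0$.

At stage $t$, refine $p^{(t-1)}$ using $\omega=\omega_{j(t)}$ and a partition that refines the slabs. Each slab keeps mass $\varepsilon$. The result is a problem $p^{(t)}$ whose anomalies are exactly the part of its support in $B_{j(t)}$. By (9), the refinement can be chosen so that

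$$\big|V_\psi(p^{(t)},\omega_j)-V_\psi(p^{(t-1)},\omega_j)\big|\le\gamma2^{-t}\qquad\text{for all $j$ and all }\psi\le n_{t-1}.\tag{10}$$

By consistency, choose $n_t>n_{t-1}$ with

$$V_{n_t}(p^{(t)},\omega_{j(t)})\ge\tfrac12-\gamma .$$

By (8), $\sum_jV_{n_t}(p^{(t)},\omega_j)=0$. Hence some index $i(t)$ satisfies

$$V_{n_t}(p^{(t)},\omega_{i(t)})\le-\frac{1/2-\gamma}{J-1}.$$

Some index $j^*$ equals $i(t)$ for infinitely many $t$. It also equals $j(t)$ for infinitely many $t$. We can therefore choose

$$t_1<t_1'<\dots<t_L<t_L'<t^*$$

with $j(t_k)=i(t_k')=j(t^*)=j^*$ for all $k$.

The AUC of $p^{(t^*)}$ is $\frac12+V_\psi(p^{(t^*)},\omega_{j^*})$. By (10), at each selected size $n_t$ this differs by at most $\gamma$ from $\frac12+V_{n_t}(p^{(t)},\omega_{j^*})$. The claim follows with $p=p^{(t^*)}$, $\psi_k=n_{t_k}$ and $\psi_k'=n_{t_k'}$.

(c) From the first half of the sample, form a histogram $\hat p$ with $\mathbb E\|\hat p-p\|_1\to0$ for every density. A cubic histogram has this property when its cell width tends to zero and the sample size times the cell volume tends to infinity (Devroye and Györfi 1985).

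Order the points of $\mathcal M$ by increasing $\hat p$, breaking ties by the first coordinate. Let the second half have $n$ instances, and put $k=\lfloor\varepsilon(n+1)\rfloor$. Give score one to the points preceding the $k$-th of these instances in the order, and score zero to all others. If $k=0$, give every point score zero.

The mass $m$ of the flagged set is distributed as the $k$-th of $n$ uniform order statistics, or is zero if $k=0$. Hence $\mathbb Em=k/(n+1)\le\varepsilon$, and $m\to\varepsilon$ in probability. For a binary score, the AUC equals $\frac12$ plus half the difference between the true and false positive rates. Therefore

$$\mathrm{AUC}_\psi(p)\ge\frac12-\frac{\mathbb Em}{2(1-\varepsilon)}\ge\frac12-\frac1{2(J-1)} .$$

It remains to prove consistency. Let the problem have density levels $\rho$ and $\Lambda\rho$. By Markov's inequality, the set $\{\hat p<(1+\Lambda)\rho/2\}$ differs from $\mathcal X_A$ by a set whose expected mass tends to zero. This set and the flagged set are both initial segments of the order, so they are nested. Both masses tend to $\varepsilon$ in probability. Thus the flagged set also differs from $\mathcal X_A$ by vanishing mass, and the AUC tends to one. □

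## References

Banerjee, A., Guo, X., & Wang, H. (2005). On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 51(7), 2664–2669.

Börgers, T., Morales, A. J., & Sarin, R. (2004). Expedient and monotone learning rules. *Econometrica*, 72(2), 383–405.

Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., & Stemmer, U. (2022). Monotone learning. In *Conference on Learning Theory* (pp. 842–866).

Cesa-Bianchi, N., Mansour, Y., & Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 321–352.

Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 4(2), 154–157.

Devroye, L., & Györfi, L. (1985). *Nonparametric density estimation: The L1 view*. Wiley.

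Devroye, L., Györfi, L., & Lugosi, G. (1996). *A probabilistic theory of pattern recognition*. Springer.

Franchetti, C. (1990). The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. *Bollettino della Unione Matematica Italiana B (7)*, 4, 803–821.

Frongillo, R., & Kash, I. A. (2015). Vector-valued property elicitation. In *Conference on Learning Theory*.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106, 746–762.

Kelly, K. T., & Mayo-Wilson, C. (2010). Causal conclusions that flip repeatedly and their justification. In *Uncertainty in Artificial Intelligence*. arXiv:1203.3488.

Lakshmivarahan, S., & Thathachar, M. A. L. (1973). Absolutely expedient learning algorithms for stochastic automata. *IEEE Transactions on Systems, Man, and Cybernetics*, 3, 281–286.

Loog, M., & Viering, T. (2022). A survey of learning curves with bad behavior: or how more data need not lead to better performance. arXiv:2211.14061.

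Loog, M., Viering, T., & Mey, A. (2019). Minimizers of the empirical risk and risk monotonicity. *Advances in Neural Information Processing Systems*, 32.

Mhammedi, Z. (2021). Risk monotonicity in statistical learning. *Advances in Neural Information Processing Systems*, 34.

Pestov, V. (2022). A universally consistent learning rule with a universally monotone error. *Journal of Machine Learning Research*, 23.

Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *Annals of Statistics*, 23(3), 855–881.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66, 783–801.

Shargorodsky, E., & Sharia, T. (2020). Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces. arXiv:2008.06925.

Steinwart, I., Hush, D., & Scovel, C. (2005). A classification framework for anomaly detection. *Journal of Machine Learning Research*, 6, 211–232.

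Ting, K. M., Washio, T., Wells, J. R., & Aryal, S. (2017). Defying the gravity of learning curve: a characteristic of nearest neighbour anomaly detectors. *Machine Learning*, 106(1), 55–91.

Wakker, P. (1988). Nonexpected utility as aversion of information. *Journal of Behavioral Decision Making*, 1, 169–175.

Whitmeyer, M. (2026). Blackwell-monotone updating rules. arXiv:2302.13956.

Wolpert, D. H. (1996). The lack of a priori distinctions between learning algorithms. *Neural Computation*, 8(7), 1341–1390.
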